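# Minimax Estimation of the Absolute Inner Product under Sparse Overlap and Unknown Noise Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $T$-score $\sum_i|\theta_i\mu_i|$ measures the signal shared by two normal mean vectors. Ma, Cai and Li obtained its minimax rates when the supports overlap in at most $s$ coordinates and the noise variances are known. We determine how far these rates survive when the variances are unknown and neither vector needs to be sparse. We assume independent Gaussian noise, $s\asymp n^\beta$ with $0<\beta<1$, and a variance pair in a given compact convex subset of $[1,2]^2$. Matching lower and upper bounds show that one explicit modulus of this set governs estimation of the variances, the $T$-score and the normalized $T$-score. For $\beta>1/2$ and means bounded by $L\ge\sqrt{\log n}$, a common unknown variance leaves the rate for the $T$-score unchanged. An unknown variance in just one study multiplies the risk by order $\log n$. For the normalized $T$-score, over vectors with squared norms at least $H$, the loss is polynomial. The consistency threshold for $H$ is $\sqrt n+s/\log n$ with known variances, $n^{3/4}+\sqrt{ns}/\log n$ with a common unknown variance, and $n$ with one variance known and the other unknown.

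## 1 Introduction

### 1.1 The $T$-score with inflated $z$-scores

Suppose that two studies report summary statistics for the same $n$ genetic variants,
$$x_i=\theta_i+\xi_i,\qquad y_i=\mu_i+\eta_i,\qquad \xi_i\sim N(0,v_1),\quad \eta_i\sim N(0,v_2),$$
with all errors independent. Ma, Cai and Li (2022) introduced the $T$-score and its normalized version,
$$T=\sum_{i=1}^n|\theta_i\mu_i|,\qquad R=\frac{T}{\|\theta\|\,\|\mu\|},$$
and used $R$ to rank candidate disease genes. Their structural assumption is that $(\theta,\mu)$ belongs to
$$D(s)=\{(\theta,\mu):|\operatorname{supp}\theta\cap\operatorname{supp}\mu|\le s\}.$$
Both vectors may be dense, as is expected for polygenic traits.

Their minimax theory concerns $T$ with known variances. In practice, population structure inflates $z$-scores by an unknown factor (Devlin and Roeder, 1999). Within one sequence, inflation cannot be distinguished from many small effects. The supplement of Ma, Cai and Li therefore suggests estimating the variances under the further assumption that $\theta$ and $\mu$ are each sparse. We ask what is possible under $D(s)$ alone.

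### 1.2 Why sparse overlap is informative about the noise

Suppose the supports are disjoint, and consider the statistic $n^{-1}\sum_i(x_i^2-u_1)(y_i^2-u_2)$. Its mean is zero when $u=v$. If $u_j=v_j-d_j$ with $d_1,d_2>0$, its mean is at least $d_1d_2$. Sparse overlap thus constrains the *product* of the two variance errors. Our results make this constraint exact up to constants, and show that in the worst case the data supply no other.

### 1.3 Related works

The closest work is Ma, Cai and Li (2022), which builds on the analysis of the $\ell_1$ norm by Cai and Low (2011). Collier, Comminges and Tsybakov (2020) treat nonsmooth functionals of one sparse vector with known variance. Cai and Tan (2017) study $\sum_i\theta_i^2\mu_i^2$ for individually sparse vectors. Guo, Wang, Cai and Li (2019) study the signed normalized inner product in sparse regression.

Estimation of a null variance through the empirical characteristic function was developed by Jin and Cai (2007) and Cai and Jin (2010); see also Carpentier and Verzelen (2019). For one $k$-sparse vector, the optimal error is $n^{-1/2}\vee k/\{n(1+\log_+(k^2/n))\}$. This is due to Comminges, Collier, Ndaoud and Tsybakov (2021), and Kotekal and Gao (2024) extended it to all $k<n/2$. These results rest on the sparsity of an individual vector, which $D(s)$ does not provide.

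We borrow cosine statistics and the matching of characteristic functions from that literature. Our use of Gauss quadrature follows Wu and Verdú (2010) and Wu and Yang (2020). The pairwise comparisons in Section 2.2 are in the spirit of Birgé (2006) and Goldenshluger and Lepski (2011).

### 1.4 Main contributions

Let $\mathcal V\subset[1,2]^2$ be the compact convex set of admissible variance pairs, and let $s\asymp n^\beta$. We define a modulus $\delta$ of $\mathcal V$ and obtain the minimax rates for $v$, $T$ and $R$ in terms of it. The table lists four special cases, with $\Delta=n^{-1/4}+\sqrt{s/n}/\log n$.

| What is known | Error for $v$ | Squared risk for $T$ ($\beta>1/2$, means bounded by $L\ge\sqrt{\log n}$) | Threshold on the squared norms for consistent estimation of $R$ |
|---|---|---|---|
| $v_1$ and $v_2$ | $0$ | $s^2L^2/\log n$ | $\sqrt n+s/\log n$ |
| $v_1=v_2$ | $\Delta$ | $s^2L^2/\log n$ | $n^{3/4}+\sqrt{ns}/\log n$ |
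| $\lvert v_1-v_2\rvert\le\kappa\le1$ | $\kappa+\Delta$ | $s^2L^2(\kappa+1/\log n)$ | $n(\kappa+\Delta)$ |
| $v_2$ only, or neither | $1$ | $s^2L^2$ | $n$ |

The $T$-score entry of the first row is due to Ma, Cai and Li. For $T$, their dense-region rate is attainable if and only if $\delta\lesssim1/\log n$. For $R$, we know of no earlier minimax theory, even with known variances. Knowing that the two variances are equal turns out to be much more useful than knowing one of them exactly.

The lower bounds come from pairs of priors that trade signal for noise in both studies while keeping the overlap small. The upper bounds use a statistic indexed by two candidate variance pairs. It has no bias outside the overlap if either candidate is correct.

## 2 Minimax Optimal Estimation with Unknown Variances

Throughout, $\beta\in(0,1)$ is fixed, $s\asymp n^\beta$, and $n$ is sufficiently large. The set $\mathcal V\subset[1,2]^2$ is nonempty, compact and convex. The quantities $\mathcal V$, $L$ and $H$ may vary with $n$. Constants depend only on $\beta$ and on the constants in $s\asymp n^\beta$. We write $\ell=\log n$ and $\epsilon=s/n$, and use $\|\cdot\|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm.

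### 2.1 Minimax lower bounds

Define a hyperbolic region and the associated modulus by
$$\mathcal H=\Big\{d\in\mathbb R^2:\ d_1d_2\le \frac1{\sqrt n}+\frac{\epsilon}{\ell}\Big(\frac1\ell+|d|_\infty\Big)\Big\},\qquad 
\delta=\max\{|d|_\infty:\ d\in(\mathcal V-\mathcal V)\cap\mathcal H\}.\tag{1}$$

For a common variance, $d=(t,t)$, and (1) gives $\delta\asymp\Delta$. Under $|v_1-v_2|\le\kappa$, the vector $(\kappa,0)$ is also admissible. In that case $|d|_\infty\ge4\kappa$ forces $d_1d_2\ge|d|_\infty^2/2$, so $\delta\asymp\kappa+\Delta$. If $v_1$ ranges over $[1,2]$ for some fixed $v_2$, then $\delta=1$.

A further example has inflation proportional to sample size: $\mathcal V=\{(1+t,1+rt):0\le t\le1\}$ with known $r\in(0,1]$. Here $\delta\asymp\min\{1,\Delta/\sqrt r+\epsilon/(r\ell)\}$.

We consider the parameter spaces
$$D^\infty(s,L)=\{(\theta,\mu)\in D(s):|\theta|_\infty,|\mu|_\infty\le L\},\qquad 
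D^2(s,H)=\{(\theta,\mu)\in D(s):\|\theta\|^2,\|\mu\|^2\ge H\},$$
and the rate functions
$$\psi_T=\begin{cases}\ell,&\beta<1/2,\\ 1,&\beta=1/2,\\ \delta+1/\ell,&\beta>1/2,\end{cases}
\qquad\quad
\psi_R=\min\Big\{1,\ \frac{n+n^2\delta^2}{H^2}+\frac{s(\delta+1/\ell)}{H}\Big\}.$$

**Theorem 1.** *For all $L\ge\sqrt\ell$ and $H>0$,*
$$\inf_{\hat v}\sup_{D(s)\times\mathcal V}\mathbb E|\hat v-v|_\infty^2\gtrsim\delta^2,\tag{2}$$
$$\inf_{\hat T}\sup_{D^\infty(s,L)\times\mathcal V}\mathbb E(\hat T-T)^2\gtrsim s^2L^2\psi_T,\tag{3}$$
$$\inf_{\hat R}\sup_{D^2(s,H)\times\mathcal V}\mathbb E(\hat R-R)^2\gtrsim\psi_R.\tag{4}$$

### 2.2 Optimal estimators via pairwise debiasing

We use two frequencies, $\omega_0$ and $\omega$. For $\beta\le1/2$, put $\omega_0=1$ and $\omega^2=\beta\ell/16$. For $\beta>1/2$, put $\omega_0^2=\omega^2=(2\beta-1)\ell/16$.

**The variances.** For $u\in[1,2]^2$, let
$$p_i(u)=1-e^{u_1\omega_0^2/2}\cos(\omega_0x_i),\qquad q_i(u)=1-e^{u_2\omega_0^2/2}\cos(\omega_0y_i).$$
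With bars denoting averages over $i$, let $\hat v$ be a measurable minimizer over $\mathcal V$ of
$$J(u)=\max\{|\overline{pq}(u)|,\ -\bar p(u),\ -\bar q(u)\}.$$

**The $T$-score.** An error in a plugged-in variance would create bias at all $n$ coordinates, although only $s$ of them contribute to $T$. We therefore debias for two candidate variances $w,w'\in[1,2]$ at once. Put $c_*=2/\{\pi(2-\sqrt2)\}$ and
$$e_t(x)=1-(e^{wt^2/2}+e^{w't^2/2})\cos(tx)+e^{(w+w')t^2/2}\cos(\sqrt2\,tx),\qquad f_b(x)=c_*\int_0^b\frac{e_t(x)}{t^2}\,dt.$$
These functions have mean zero under both $N(0,w)$ and $N(0,w')$.

Given $u,u'\in[1,2]^2$, functions of $x_i$ are always formed with $(w,w')=(u_1,u_1')$, and functions of $y_i$ with $(w,w')=(u_2,u_2')$. Define the symmetric statistic
$$G(u,u')=\sum_{i=1}^nf_b(x_i)f_b(y_i),\qquad b=\min\{\omega_0,|u-u'|_\infty^{-1/2}\}.$$
Let $\hat B=49\{4s+\max_{|A|=s}\sum_{i\in A}(|x_i|+|y_i|)\}$. Our estimator is
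$$\widehat T=\min_{u\in[1,2]^2}\ \max_{u'\in[1,2]^2}\Big\{G(u,u')+\hat B\big(|u-\hat v|_\infty^{1/2}-|u'-\hat v|_\infty^{1/2}\big)\Big\}.\tag{5}$$
When $\beta<1/2$, thresholding suffices, as it does with known variances. We then use
$$\widetilde T=\sum_{i=1}^n(|x_i|-6\sqrt\ell)_+\,(|y_i|-6\sqrt\ell)_+.$$

### 2.3 Theoretical properties and minimax optimality

**Theorem 2.** *The estimator $\hat v$ satisfies $\sup_{D(s)\times\mathcal V}\mathbb E|\hat v-v|_\infty^2\lesssim\delta^2$.*

A common variance can therefore be estimated at a polynomial rate without any assumption on the individual vectors. The optimal error is $n^{-1/4}$ for $\beta\le1/2$. For $\beta>1/2$, it equals the optimal error for a single vector with $\sqrt{ns}$ nonzero entries.

**Theorem 3.** *Let $L\ge\sqrt\ell$. The estimator $\widehat T$ for $\beta\ge1/2$, and the estimator $\widetilde T$ for $\beta<1/2$, have mean squared error $\lesssim s^2L^2\psi_T$ uniformly over $D^\infty(s,L)\times\mathcal V$.*

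By Theorem 1, both theorems are rate-optimal. When $\delta=1$, the variance pair cannot be estimated consistently. Even then, for $\beta\ge1/2$, the estimator (5) improves the thresholding bound $s^2L^2\log n$ by a factor of $\log n$.

### 2.4 The normalized $T$-score

For $R$ with $\beta\le1/2$, we use high frequencies in one study only where the other study has a large observation. For $t\ge1$, let $h_t(x)=|x|I(|x|>10t)$. Its mean under $N(0,w)$ is $m_t(w)=\sqrt{2w/\pi}\,e^{-50t^2/w}$. Put
$$\tau_t(x)=h_t(x)-\alpha_0-\alpha_1\cos x,\qquad \alpha_1=\frac{m_t(w)-m_t(w')}{e^{-w/2}-e^{-w'/2}},\qquad\alpha_0=m_t(w)-\alpha_1e^{-w/2},$$
extended by continuity to $w=w'$. This function is symmetric in $(w,w')$ and has mean zero under both $N(0,w)$ and $N(0,w')$. With $b=\min\{\omega,|u-u'|_\infty^{-1/2}\}$, define
$$G^S(u,u')=\sum_{i=1}^n\Big[f_1(x_i)f_1(y_i)+c_*\int_1^b\frac{e_t(x_i)\tau_t(y_i)+\tau_t(x_i)e_t(y_i)}{t^2}\,dt\Big].$$
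Let $\widehat T^S$ be given by (5) with $G^S$ in place of $G$.

Take $\check T=\widehat T^S$ if $\beta\le1/2$, and $\check T=\widehat T$ otherwise. Put $\hat E_1=\|x\|^2-n\hat v_1$ and $\hat E_2=\|y\|^2-n\hat v_2$. If both are positive, let $\widehat R$ be the projection of $\check T/(\hat E_1\hat E_2)^{1/2}$ onto $[0,1]$. Otherwise let $\widehat R=0$.

**Theorem 4.** *For every $H>0$, we have $\sup_{D^2(s,H)\times\mathcal V}\mathbb E(\widehat R-R)^2\lesssim\psi_R$. Hence, by Theorem 1, uniformly consistent estimation of $R$ over $D^2(s,H)\times\mathcal V$ is possible if and only if*
$$H/H^*\to\infty,\qquad\text{where}\quad H^*=\sqrt n+n\delta+s/\log n.$$

## 3 Discussion

The $T$-score and its normalized version tolerate very different amounts of miscalibration. Suppose $\beta>1/2$, $v_2$ is known, and $v_1$ is known to lie in an interval of length $\kappa$, so that $\delta=\kappa$. The rate for $T$ is unaffected as long as $\kappa\lesssim1/\log n$. The threshold for $R$ is unaffected only if $\kappa\lesssim s/(n\log n)$.

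Our estimators use $s$, $\beta$ and $\mathcal V$, but not $L$ or $H$. We have not studied adaptation to $s$, correlated errors or finite-sample performance, and the results for $T$ require $L\ge\sqrt{\log n}$. The class $D^2(s,H)$ puts no upper bound on the entries, and the proof of (4) uses this freedom. External information such as linkage disequilibrium scores (Bulik-Sullivan et al., 2015) lies outside our model.

---

# Supplement

We write $N_a$ for the law $N(0,a)$, so that $N_0$ is the point mass at zero. "With high probability" means with probability tending to one. TV denotes total variation distance.

## S1 Proofs of the Minimax Lower Bounds

We use two standard lemmas, proved in Section S4.

**Lemma 1.** *Suppose two priors induce laws of the data within TV $1/4$. Suppose each prior gives probability at least $3/4$ to a subset of the parameter space, and the values of a real functional on the two subsets are at least $2a$ apart. Then its minimax squared risk is at least $a^2/8$.*

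**Lemma 2.** *Suppose two laws on $\mathbb R$ have second moments $O(1)$, and their characteristic functions differ by $O(\ell n^{-4})$ on $[-3\sqrt\ell,3\sqrt\ell]$. Then their convolutions with $N_w$, $w\in[1,2]$, are within TV $O(n^{-2})$.*

Suppose $\delta>0$, and let $d^*$ attain the maximum in (1). After changing its sign and exchanging the two studies if necessary, $d_1^*=\delta\ge|d_2^*|$. Put $d=c_0d^*$ for a small constant $c_0\le1/64$. By convexity, there are $v^{(0)},v^{(1)}\in\mathcal V$ with $v^{(0)}=v^{(1)}+d$. Let $m=\lfloor s/2\rfloor$. The following proposition is the main construction.

**Proposition 1.** *If $c_0$ is small enough, there are laws $\pi_0,\pi_1$ on $\mathbb R^2$ with the following properties. Under hypothesis $j\in\{0,1\}$, draw $(\theta_i,\mu_i)$, $m<i\le n$, independently from $\pi_j$, and use the variances $v^{(j)}$.*

1. *The two laws of $(x_i,y_i)_{i>m}$ are within TV $1/4$.*
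2. *With high probability, at most $s/2$ indices $i>m$ have $\theta_i\mu_i\ne0$.*
3. *If $\delta\ge n^{-1/2}$, then $\sum_{i>m}\theta_i^2=nd_1\{\gamma+j+o_P(1)\}$ for a deterministic $\gamma=\gamma_n\in[0,C]$.*
4. *If $\delta\ge1/\ell$, then $\sum_{i>m}|\theta_i\mu_i|=o_P(s\sqrt\delta)$, and with high probability $|\theta_i|,|\mu_i|\le\sqrt\ell$ for all $i>m$.*

### S1.1 Proof of Theorem 1

Given shifts $a_i,b_i$, complete the priors on the coordinates $i\le m$ by independent draws:
$$\begin{aligned}j=1:&\quad\theta_i\sim N(a_i,d_1),&&\mu_i\sim N(b_i,(d_2)_+),\\ j=0:&\quad\theta_i=a_i,&&\mu_i\sim N(b_i,(-d_2)_+).\end{aligned}$$
On these coordinates the observations have the same law under both hypotheses. Hence, for any shifts, the full data laws are within TV $1/4$, and $(\theta,\mu)\in D(s)$ with high probability. Shifts not specified below are zero.

**Proof of (2).** There is nothing to prove if $\delta=0$. Otherwise apply Lemma 1 to $v_1$, whose two values differ by $c_0\delta$.

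**Proof of (3).** Theorem 1 of Ma, Cai and Li (2022) states that, with unit variances, the minimax squared risk over $D^\infty(s,L)$ is at least a constant times
$$s^2L^2\Big[\min\{\log(1+n/s^2),L^2\}+\frac{\min\{\log s,L^2\}}{\log^2s}\Big].$$
Fix any $v\in\mathcal V$, rescale to unit variances, and apply this bound with $L/\sqrt2$. This proves (3) except when $\beta>1/2$ and $\delta\ge1/\ell$.

In the remaining case, take $b_i=L/2$ for all $i\le m$. Since $c_0\le1/64$ and $L\ge\sqrt\ell$, with high probability $|\theta_i|\le L$ and $|\mu_i-L/2|\le L/4$ for all $i\le m$. By property 4, both priors then concentrate on $D^\infty(s,L)$. Under $j=0$, we have $T=o_P(s\sqrt\delta)$. Under $j=1$, with high probability,
$$T\ge\frac L4\sum_{i\le m}|\theta_i|\ge csL\sqrt\delta.$$
Lemma 1 gives the bound $s^2L^2\delta$.

**Proof of (4).** The minimax risk is nonincreasing in $H$, and $\psi_R\asymp1$ at $H=H^*$. We may therefore assume $H\ge H^*$. By Lemma 1, it suffices to produce four separations in $R$.

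In the first three constructions a parameter $M$ tends to infinity for fixed $n$. This does not affect the TV bound. We can thus take $M=M_n$ so large that $\|\mu\|^2\ge H$ with high probability, and that $R$ differs negligibly in probability from its limit.

*Separation $n\delta/H$, needed only if $\delta\ge n^{-1/2}$.* Take $a_1=2\sqrt H$ and $b_1=M$, so that $R\to|\theta_1|/\|\theta\|$. We have $\theta_1^2=4H\{1+o_P(1)\}$ and $\sum_{i=2}^m\theta_i^2=o_P(nd_1)$. By property 3,
$$\frac{|\theta_1|}{\|\theta\|}=\Big[1+\frac{nd_1}{4H}\{\gamma+j+o_P(1)\}\Big]^{-1/2}.$$
Since $nd_1\le H$ and $\gamma\le C$, the two values are separated by $cn\delta/H$.

*Separation $\sqrt{s\delta/H}$, needed only if $\delta\ge1/\ell$.* Take $a_1=2\sqrt H$ and $b_2=\dots=b_m=M$. Then
$$R\to\frac{\sum_{i=2}^m|\theta_i|}{\sqrt{m-1}\,\|\theta\|},$$
and $H\le\|\theta\|^2\le CH$ with high probability. The limit is zero under $j=0$. Under $j=1$, it is at least $c\sqrt{s\delta/H}$ with high probability.

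*Separation $\sqrt n/H$.* Fix $v\in\mathcal V$, $\theta_1=\sqrt H$ and $\mu=(M,0,\dots,0)$. Let $\theta_2,\dots,\theta_n$ be either all zero or independent $N(0,n^{-1/2}/2)$. The Kullback–Leibler divergence is at most $1/16$, so the TV is below $1/4$. In the first case $R=1$. In the second, $R=[1+\{1+o_P(1)\}\sqrt n/(2H)]^{-1/2}$.

*Separation $\sqrt{s/(\ell H)}$.* Let $\zeta\ne0$ be a real even Schwartz function whose Fourier transform $\hat\zeta$ is nonnegative and vanishes on $[-1,1]$. Then
$$\int\zeta=\int z^2\zeta(z)\,dz=0,\qquad\int|z|\zeta(z)\,dz=-\frac2\pi\int_0^\infty\frac{\hat\zeta(t)}{t^2}\,dt<0.$$
Normalize $\zeta$ so that its positive and negative parts $\zeta_\pm$ are densities. Fix $v\in\mathcal V$ and $\theta_1=\sqrt H$. For $2\le i\le s+1$, put $\mu_i=\sqrt H$ and $\theta_i=Z_i/(3\sqrt\ell)$. The $Z_i$ are independent, with density $\zeta_+$ under one prior and $\zeta_-$ under the other. All other entries are zero.

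By Lemma 2, the TV is $O(s/n^2)$. By the law of large numbers,
$$R=\frac{\sqrt s\,\{\mathbb E|Z|+o_P(1)\}}{3\sqrt\ell\,\{H+s\,\mathbb EZ^2/(9\ell)\}^{1/2}}.$$
The priors share the value of $\mathbb EZ^2$ and have different values of $\mathbb E|Z|$. Since $H\ge s/\ell$, the separation follows. ∎

## S2 Proofs of the Risk Upper Bounds

### S2.1 Proof of Theorem 2

Let $d=\hat v-v$. It lies in the convex set $\mathcal V-\mathcal V$, which contains the origin. Suppose $d$ satisfies the inequality defining $\mathcal H$ with its right side multiplied by some $W\ge1$. Then $d/W\in\mathcal H$, and so
$$|d|_\infty\le W\delta.\tag{6}$$
Moreover, $n^{-1/4}d\in\mathcal H$ always, so $|d|_\infty\le n^{1/4}\delta$ always.

At the true variances, $\mathbb Ep_i(v)=1-\cos(\omega_0\theta_i)\in[0,2]$, and likewise for $q_i$. Thus $0\le\mathbb E\,\overline{pq}(v)\le4\epsilon$. All summands are bounded by $4e^{2\omega_0^2}$, which gives
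$$J(v)\le4\epsilon+Z_0,\qquad\mathbb EZ_0^2\lesssim e^{4\omega_0^2}/n.\tag{7}$$

If $d_1d_2\le0$, then $|d|_\infty\le\delta$. Otherwise, label $v$ and $\hat v$ as $u$ and $u'$ so that $u\le u'$ coordinatewise. With $\rho_k=1-e^{-|d_k|\omega_0^2/2}$,
$$p_i(u)=\rho_1+(1-\rho_1)p_i(u'),\qquad q_i(u)=\rho_2+(1-\rho_2)q_i(u').$$
Multiply these identities and average. The result expresses $\overline{pq}(u)$ as a convex combination of $1$, $\bar p(u')$, $\bar q(u')$ and $\overline{pq}(u')$, with weight $\rho_1\rho_2$ on $1$. The last three are at least $-J(u')$. Therefore $\rho_1\rho_2\le J(u)+J(u')\le2J(v)$. Since $1-e^{-a/2}\ge\min(a,1)/3$,
$$\min(|d_1|\omega_0^2,1)\,\min(|d_2|\omega_0^2,1)\le18J(v).\tag{8}$$

*Case I: $\beta\le1/2$.* Here (8) reads $d_1d_2\le18J(v)$. Apply (6) with $W=1+18\sqrt nJ(v)$. By (7), $\mathbb EW^2\lesssim1$.

*Case II: $\beta>1/2$.* Here $\mathbb EZ_0^2\lesssim n^{(2\beta-1)/4-1}\lesssim\min(\epsilon^2,n^{-3/4})$. On the event $18J(v)<1$, the smaller factor in (8) is below one, so
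$$d_1d_2\le18J(v)\,\omega_0^{-2}(\omega_0^{-2}+|d|_\infty).$$
Then (6) applies with $W=1+CJ(v)/\epsilon$, and $\mathbb EW^2\lesssim1$. The complementary event has probability $O(n^{-3/4})$ by Chebyshev's inequality. It contributes at most $Cn^{-3/4}\sqrt n\,\delta^2$ to the risk. ∎

### S2.2 Proof of Theorem 3

Let $S=\{i:\theta_i\mu_i\ne0\}$, and put
$$B=\sum_{i\in S}(|\theta_i|+|\mu_i|),\qquad B^*=\max_{|A|=s}\sum_{i\in A}(|\theta_i|+|\mu_i|),\qquad Q=\|\theta\|+\|\mu\|.$$
The next two propositions hold on $D(s)\times[1,2]^2$ for every $u\in[1,2]^2$. In each, $b$ is the frequency that the statistic uses at $(v,u)$.

**Proposition 2.** *We have $|\mathbb EG(v,u)-T|\le7B/b+49s/b^2$, and*
$$\Big\|\sup_{u,u'}|G-\mathbb EG|\Big\|_{L^2}\lesssim e^{4\omega_0^2}(\sqrt n+Q).$$

**Proposition 3.** *We have $|\mathbb EG^S(v,u)-T|\le7B/b+Cs$, and*
$$\Big\|\sup_{u,u'}|G^S-\mathbb EG^S|\Big\|_{L^2}\lesssim\sqrt n+e^{2\omega^2}Q.$$

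Let $Z_1=(\sum_{i\in S}(|\xi_i|+|\eta_i|)-3s)_+$. Then $\mathbb EZ_1^2\le4s$ and $49(B+s)\le\hat B+49Z_1$. Also $b^{-k}\le\omega_0^{-k}+|u-v|_\infty^{1/2}$ for $k=1,2$. Proposition 2 therefore gives, simultaneously for all $u$,
$$|G(v,u)-T|\le\hat B|u-v|_\infty^{1/2}+Z,\qquad Z=49Z_1+\frac{7B}{\omega_0}+\frac{49s}{\omega_0^2}+\sup|G-\mathbb EG|.$$

Bound the outer minimum in (5) by its value at $u=v$, and use the triangle inequality for $|\cdot|_\infty^{1/2}$. This gives $\widehat T\le T+Z+2\hat B|\hat v-v|_\infty^{1/2}$. Bounding the inner maximum by its value at $u'=v$ gives the corresponding lower bound, because $G$ is symmetric. Hence
$$|\widehat T-T|\le Z+2\hat B|\hat v-v|_\infty^{1/2}.$$

The standard bound on Gaussian maxima gives $\|\hat B\|_{L^4}\lesssim B^*+s\sqrt\ell$. By the Cauchy–Schwarz inequality and Theorem 2,
$$\|\widehat T-T\|_{L^2}\lesssim(B^*+s\sqrt\ell)\sqrt\delta+\frac{B^*}{\omega_0}+\frac s{\omega_0^2}+e^{4\omega_0^2}(\sqrt n+Q).\tag{9}$$
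The same argument with Proposition 3 gives
$$\|\widehat T^S-T\|_{L^2}\lesssim(B^*+s\sqrt\ell)\sqrt\delta+\frac{B^*}{\omega}+s+\sqrt n+e^{2\omega^2}Q.\tag{10}$$

*Case I: $\beta\ge1/2$.* On $D^\infty(s,L)$, we have $B^*\le2sL$ and $Q\le2\sqrt nL$. If $\beta=1/2$, the right side of (9) is $O(sL)$. If $\beta>1/2$, then $e^{4\omega_0^2}\sqrt n\lesssim s/\ell$, and the right side is $O(sL\sqrt{\delta+1/\ell})$.

*Case II: $\beta<1/2$.* Put $U=\max_i(|\xi_i|\vee|\eta_i|-6\sqrt\ell)_+$. Gaussian tail bounds give $\|U\|_{L^4}\lesssim1/n$. We have
$$-(12\sqrt\ell+U)\le(|x_i|-6\sqrt\ell)_+-|\theta_i|\le U,$$
and likewise for $y_i$. Treating $i\in S$ and $i\notin S$ separately,
$$|\widetilde T-T|\le\{2s(12\sqrt\ell+U)+nU\}(L+U).$$
The right side has $L^2$ norm $O(sL\sqrt\ell)$. ∎

### S2.3 Proof of Theorem 4

Since $|\widehat R-R|\le1$, we may assume $H\ge H^*$. We have $B^*\le\sqrt s\,Q$ and
$$s\sqrt{\ell\delta}\le n\delta+s^2\ell/n\lesssim n\delta+s/\ell.$$
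For $\beta>1/2$, we also have $e^{4\omega_0^2}\lesssim\min\{\sqrt{s/\ell},\,s/(\ell\sqrt n)\}$. For $\beta\le1/2$, we have $e^{2\omega^2}\lesssim\sqrt{s/\ell}$ and $s\lesssim\sqrt n$. In either case, (9) or (10) gives
$$\|\check T-T\|_{L^2}\lesssim Q\sqrt{s(\delta+1/\ell)}+H^*.$$
By Theorem 2, $\|\hat E_1-\|\theta\|^2\|_{L^2}\lesssim\sqrt n+\|\theta\|+n\delta$, and similarly for $\hat E_2$. Thus each of the errors
$$r_0=\frac{|\check T-T|}{\|\theta\|\|\mu\|},\qquad r_1=\Big|\frac{\hat E_1}{\|\theta\|^2}-1\Big|,\qquad r_2=\Big|\frac{\hat E_2}{\|\mu\|^2}-1\Big|$$
has $L^2$ norm $\lesssim\sqrt{s(\delta+1/\ell)/H}+H^*/H\lesssim\sqrt{\psi_R}$. The last step uses $s/(\ell H)\le1$.

Finally, $|\widehat R-R|\le C(r_0+r_1+r_2)$. If $r_1,r_2\le1/2$, this follows by expanding the ratio and using $R\le1$. Otherwise it follows from $|\widehat R-R|\le1$. ∎

## S3 Proofs of Propositions 1–3

### S3.1 Proof of Proposition 1

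The following lemma replaces a small Gaussian perturbation by rare jumps.

**Lemma 3.** *Fix an integer $k_0\ge1$. There is an even function $\lambda$, supported on $|z|\le\sqrt\ell/k_0$, such that*
$$\int z^2\lambda(z)\,dz\to1,\qquad\int|z|^k|\lambda(z)|\,dz\le C_1\ell^{1-k/2}\quad(0\le k\le4),$$
*where $C_1$ depends only on $k_0$. Moreover, let $\nu_{1,a}$ and $\nu_{0,a}$ be the compound Poisson laws with jump intensities $a\lambda_+$ and $a\lambda_-$. Then, uniformly in $a\in[0,1]$ and $w\in[1,2]$,*
$$\mathrm{TV}(\nu_{1,a}*N_w,\ \nu_{0,a}*N_{w+a})=O(n^{-2}).$$

Take $k_0=\lceil2/(1-\beta)\rceil$. Since $d^*\in\mathcal H$, at least one of the following cases applies.

**Case 1: $d_2\le0$.** Take $\pi_1=N_{d_1}\otimes N_0$ and $\pi_0=N_0\otimes N_{-d_2}$. The data laws coincide and the supports are disjoint. The law of large numbers and Gaussian tail bounds give the other claims, with $\gamma=0$.

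**Case 2: $0<d_1^*d_2^*\le2n^{-1/2}$.** Put $K=1$ if $d_1\le n^{-1/5}$, and $K=\lceil\ell\rceil$ otherwise. Let $\nu_1$ be the $(2K+1)$-point Gauss quadrature rule for $N_{d_1}$. We use three classical properties of this symmetric probability measure:

- It matches the moments of $N_{d_1}$ through order $4K+1$.
- Its even moments never exceed those of $N_{d_1}$, by the quadrature remainder formula.
- Its mass at zero is $p=(2K)!!/(2K+1)!!\ge1/(2K+1)$.

Let $\nu_2$ put mass $p/2$ at each of $\pm\sqrt{d_2/p}$ and mass $1-p$ at zero. Note that $d_2\le n^{-1/4}$, so $d_2/p\to0$. Set
$$\pi_0=N_0\otimes N_0,\qquad\pi_1=\nu_1\otimes N_0+N_0\otimes\nu_2-N_0\otimes N_0.$$
The masses of $\pi_1$ at the origin cancel exactly. It is therefore a probability measure on the two axes, with marginals $\nu_1$ and $\nu_2$. Property 2 is immediate. The first four moments of $\nu_1$ give property 3 with $\gamma=0$. Moment domination makes $\nu_1$ sub-Gaussian with variance parameter $d_1$, which gives property 4.

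For property 1, let $\phi_k$, $g_k$ and $F_k$ be the densities of $N_w$, $N_{w+d_k}$ and $\nu_k*N_w$, where $w=v_k^{(1)}$. Write $\|h\|_k^2=\int h^2/\phi_k$. The difference between the two densities of $(x_i,y_i)$ is
$$(F_1-g_1)\otimes\phi_2+\phi_1\otimes(F_2-g_2)-(g_1-\phi_1)\otimes(g_2-\phi_2).$$
The density under $j=0$ is $g_1\otimes g_2\ge\frac12\phi_1\otimes\phi_2$. Hence the chi-squared divergence for one coordinate satisfies
$$\sqrt{\chi^2/2}\le\|F_1-g_1\|_1+\|F_2-g_2\|_2+\|g_1-\phi_1\|_1\|g_2-\phi_2\|_2.$$

For any two of the mixing laws $\nu,\nu'$ involved,
$$\|(\nu-\nu')*\phi_k\|_k^2=\sum_{r\ge1}\frac{\{\int z^r\,d(\nu-\nu')\}^2}{r!\,w^r}.$$
Using $w\ge1$ and $\{(2r-1)!!\}^2\le(2r)!$, and summing geometric series, we obtain
$$\|g_k-\phi_k\|_k\le Cd_k,\qquad\|F_1-g_1\|_1\le Cd_1^{2K+1},\qquad\|F_2-g_2\|_2\le Cd_2^2/p,$$
with an absolute constant $C$.

If $K=1$, then $d_1^3\le n^{-3/5}$ and $d_2^2/p\le2d_1d_2$. If $K=\lceil\ell\rceil$, then $d_1^{2K+1}\le1/n$ and $d_2\le n^{-3/10}$, so $d_2^2/p=O(\ell n^{-3/5})$. In both cases,
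$$\chi^2\le Cd_1^2d_2^2+o(1/n)\le\{Cc_0^4+o(1)\}/n.$$
Tensorization gives property 1 when $c_0$ is small.

**Case 3: $0<d_1^*d_2^*\le2\epsilon\ell^{-1}(\ell^{-1}+\delta)$ and $\delta<1/\ell$.** Take $\pi_j=\nu_{j,d_1}\otimes\nu_{j,d_2}$. Lemma 3 gives property 1. A nonzero entry requires at least one jump, so for small $c_0$,
$$\pi_j(\theta\mu\ne0)\le C_1^2\ell^2d_1d_2\le4C_1^2c_0^2\epsilon\le\epsilon/4.$$
Since $s\to\infty$, property 2 follows. Put $\gamma=\int z^2\lambda_-$. Then $\mathbb E\theta_i^2=d_1\{\gamma+j+o(1)\}$ and $\mathbb E\theta_i^4\le Cd_1$. When $\delta\ge n^{-1/2}$, we have $nd_1\to\infty$, and Chebyshev's inequality gives property 3. Property 4 is vacuous.

**Case 4: $0<d_1^*d_2^*\le2\epsilon\ell^{-1}(\ell^{-1}+\delta)$ and $\delta\ge1/\ell$.** Now $d_2\le4c_0\epsilon/\ell$. Take
$$\pi_1=N_{d_1}\otimes\nu_{1,d_2},\qquad\pi_0=N_0\otimes\nu_{0,d_2}.$$
Lemma 3 gives property 1, and property 3 holds with $\gamma=0$. The number of jumps in $\mu_i$ is Poisson with mean at most $C_1\ell d_2\le\epsilon/4$, which gives property 2.

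The probability of more than $k_0$ jumps is at most $\epsilon^{k_0}=O(n^{-2})$. With high probability, therefore, all $|\mu_i|\le\sqrt\ell$. The same holds for the $\theta_i$ by Gaussian tails. Finally,
$$\mathbb E|\theta_i\mu_i|\le\sqrt{d_1}\,C_1d_2\sqrt\ell\le C\epsilon\sqrt{\delta/\ell}.$$
Markov's inequality completes property 4. ∎

### S3.2 Proof of Proposition 2

**Bias.** Let $e_t^0(x)=1-2\cos(tx)+\cos(\sqrt2tx)$. From $\int_0^\infty t^{-2}(1-\cos tx)\,dt=\pi|x|/2$, we get
$$|x|=c_*\int_0^\infty t^{-2}e_t^0(x)\,dt.$$
For $X\sim N(\vartheta,w)$, direct calculation gives
$$\mathbb Ee_t(X)=e_t^0(\vartheta)+\big(e^{(w'-w)t^2/2}-1\big)\{\cos(\sqrt2t\vartheta)-\cos(t\vartheta)\}.\tag{11}$$
This vanishes at $\vartheta=0$. The choice of $b$ ensures $|w-w'|\le b^{-2}$. For $t\le b$, the last term is therefore at most $2t^2/b^2$ in absolute value. Since $|e_t^0|\le4$,
$$|\mathbb Ee_t(X)|\le6\quad(t\le b),\qquad\big|\mathbb Ef_b(X)-|\vartheta|\big|\le6c_*/b\le7/b.\tag{12}$$
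By independence of $x_i$ and $y_i$, coordinates outside $S$ contribute no bias. Summing the product errors from (12) over $S$ proves the first claim.

**Fluctuations.** Write
$$f_b(x)=|x|+c_*\int_0^b\frac{e_t(x)-e_t^0(x)}{t^2}\,dt-c_*\int_b^\infty\frac{e_t^0(x)}{t^2}\,dt.$$
The two cosine coefficients of $e_t-e_t^0$ are at most $2t^2e^{2t^2}$ in absolute value, and $1\le b\le\omega_0$. So $f_b$ is a signed mixture of $|\cdot|$ and the functions $\cos(t\,\cdot)$, $t\ge0$. For all $(u,u')$, its mixing measure is dominated by one fixed measure $\mathfrak m$ of total mass at most $Ce^{2\omega_0^2}$.

For functions $\varphi,\varphi'$ in this family, let $Z_{\varphi,\varphi'}$ be the centered version of $\sum_i\varphi(x_i)\varphi'(y_i)$. Each factor has variance at most $2$, so by independence
$$\operatorname{Var}\{\varphi(x_i)\varphi'(y_i)\}\le C(1+\theta_i^2+\mu_i^2).$$
Thus $\|Z_{\varphi,\varphi'}\|_{L^2}\lesssim\sqrt n+Q$. Since $\sup|G-\mathbb EG|\le\iint|Z_{\varphi,\varphi'}|\,d\mathfrak m\,d\mathfrak m$, Minkowski's inequality proves the second claim. ∎

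### S3.3 Proof of Proposition 3

For $t\ge1$, we have $m_t+|m_t'|\le Ce^{-3t^2}$ on $[1,2]$. By the mean value theorem, $|\alpha_0|+|\alpha_1|\le Ce^{-3t^2}$.

**Bias.** If $\theta_i=0$, then $f_1(x_i)$, $e_t(x_i)$ and $\tau_t(x_i)$ all have mean zero. The same holds for $y_i$ if $\mu_i=0$. So only $i\in S$ contributes.

For $X\sim N(\vartheta,w)$,
$$\big|\mathbb Eh_t(X)-|\vartheta|\big|\le\mathbb E|X-\vartheta|+|\vartheta|\,\mathbb P(|X|\le10t)\le C+|\vartheta|I(|\vartheta|\le20t),$$
where Markov's inequality handles $|\vartheta|>20t$. Consequently
$$\int_1^\infty t^{-2}\big|\mathbb E\tau_t(X)-|\vartheta|\big|\,dt\le C.\tag{13}$$
Write $A_b=\mathbb Ef_b(x_i)-|\theta_i|$ and $A_b'=\mathbb Ef_b(y_i)-|\mu_i|$. By (12) and (13), the $i$th summand has mean
$$(|\theta_i|+A_1)(|\mu_i|+A_1')+(A_b-A_1)|\mu_i|+|\theta_i|(A_b'-A_1')+O(1).$$
This equals $|\theta_i\mu_i|+A_b|\mu_i|+A_b'|\theta_i|+A_1A_1'+O(1)$. Now apply (12), at $b$ and at $1$, and sum over $S$.

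**Fluctuations.** By the argument for Proposition 2, the term $\sum_if_1(x_i)f_1(y_i)$ contributes $O(\sqrt n+Q)$.

For fixed $t$, the product $e_t(x)\tau_t(y)$ is a combination of the nine functions $\varphi(x)\varphi'(y)$ with
$$\varphi\in\{1,\cos(t\,\cdot),\cos(\sqrt2t\,\cdot)\},\qquad\varphi'\in\{h_t,\ e^{-3t^2},\ e^{-3t^2}\cos\}.$$
The coefficients are at most $Ce^{2t^2}$, uniformly in $(u,u')$. The inequality $h_t(y_i)\le2|\mu_i|+2|\eta_i|I(|\eta_i|>5t)$ shows that $\mathbb E\varphi'(y_i)^2\le C(\mu_i^2+e^{-6t^2})$. Also $|\varphi|\le1$. The product $\tau_t(x)e_t(y)$ is treated symmetrically. By Minkowski's inequality, the integral term contributes at most
$$C\int_1^\omega t^{-2}e^{2t^2}\big(Q+\sqrt n\,e^{-3t^2}\big)\,dt\lesssim e^{2\omega^2}Q+\sqrt n.\qquad∎$$

## S4 Proofs of Technical Lemmas

**Proof of Lemma 1.** Given an estimator, select the hypothesis whose set of functional values is nearer to it. The two error probabilities of this test sum to at least $3/4$. Discarding parameters outside the two subsets removes at most $1/2$. So under one prior, with probability at least $1/8$, the parameter is admissible and the estimation error is at least $a$. ∎

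**Proof of Lemma 2.** By Fourier inversion, the two convolved densities differ uniformly by $O(\ell n^{-4}+e^{-9\ell/2})$. Integrate this bound over $[-n,n]$. By Chebyshev's inequality, each law has mass $O(n^{-2})$ outside that interval. ∎

**Proof of Lemma 3.** Let $\Psi$ be a real even Schwartz function with $0\le\hat\Psi\le1$ and $\hat\Psi=1$ on $[-2,2]$. Put $A=4k_0^2$, $\Omega=4\sqrt{A\ell}$, and
$$g(z)=\Omega\Psi(\Omega z)e^{-Az^2},\qquad\lambda(z)=\tfrac12g''(z)\,I(|z|\le\sqrt\ell/k_0).$$
Schwartz decay gives $|g''(z)|\le C\Omega^3(1+\Omega|z|)^{-6}e^{-Az^2}$. This proves the absolute moment bounds. It also shows that the integral of $(1+z^2)|g''(z)|$ over $|z|>\sqrt\ell/k_0$ is $O(\ell n^{-4})$.

With $U\sim N(0,2A)$, we have $\hat g(t)=\mathbb E\hat\Psi((t+U)/\Omega)$. For $|t|\le\Omega$, therefore,
$$|1-\hat g(t)|\le\mathbb P(|U|>\Omega)\le2n^{-4}.$$
Integration by parts gives $\int z^2\lambda=\hat g(0)+o(1)\to1$, and
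$$\int(\cos tz-1)\lambda(z)\,dz=-t^2/2+O(\ell n^{-4}),\qquad|t|\le\Omega.$$
By the formula for compound Poisson characteristic functions,
$$\hat\nu_{1,a}(t)=\hat\nu_{0,a}(t)\,e^{-at^2/2}\{1+O(\ell n^{-4})\},\qquad|t|\le\Omega.$$
The laws $\nu_{1,a}$ and $\nu_{0,a}*N_a$ have bounded second moments, and $\Omega\ge3\sqrt\ell$. Lemma 2 completes the proof. ∎
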